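# On the convergence of finite-difference backstepping gains for a boundary controlled 1D parabolic PIDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Natarajan proved the convergence of a finite-difference semi-discretization of a 1D parabolic partial integro-differential equation (PIDE) with piecewise $C^1$ coefficients. For a Dirichlet input, we ask whether the backstepping controller designed for their $n^{\rm th}$-order approximation stabilizes the PIDE when $n$ is large. When the advection coefficient is constant, it does so for all integral kernels and all stabilizing values of the target damping if and only if the diffusivity is nondecreasing towards the actuated end. The gains then converge weakly in $L^2$, and strongly if the diffusivity is strictly increasing. For any other diffusivity, and all dampings outside a set of Hausdorff dimension zero, the gains grow like $e^{\gamma n+o(n)}$ with an explicit $\gamma>0$. For a Baire-generic kernel they then destabilize the PIDE for infinitely many $n$. A variable advection coefficient can make the gains grow exponentially in $\sqrt n$ even when the diffusivity is constant.

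## I. Introduction

Feedback laws for distributed systems are often computed by early lumping: one discretizes in space, designs a controller for the resulting ODE, and refines the grid. Backstepping for parabolic equations was developed along these lines by Balogh, Bošković and Krstić [2]–[4]. For constant diffusivity they showed that the discrete gains, although oscillatory, stay uniformly bounded, and they passed to weak limits. Later works compute the gain from a kernel PDE instead, which also allows a smooth variable diffusivity [5]–[7]. We know of no result that decides whether the early lumping design survives a variable diffusivity.

Recently Chatterjee and Natarajan [1], building on [8], proved that a finite-difference scheme converges for a parabolic PIDE with discontinuous coefficients and a Volterra integral term. They suggested using it in further early lumping designs. The state matrix of their scheme is lower Hessenberg, so backstepping applies to it for every $n$.

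In this work we show that the success of this design depends on a condition that plays no role in the convergence of the scheme. The backstepping recursion is a leapfrog scheme in which the row index serves as time. For a diffusivity $\theta$, its Courant number at a point $y\le x$ is $\sqrt{\theta(y)/\theta(x)}$ to leading order. The design therefore carries a Courant–Friedrichs–Lewy condition [9], and constant diffusivity is exactly the borderline case.

Our results concern a Dirichlet input at $x=1$ and are as follows.

- If $\theta$ is nondecreasing and the advection satisfies a compatibility condition, the gains converge weakly and the closed-loop growth bounds converge to that of the target. If $\theta$ is also strictly increasing, the gains converge in norm, which fails for constant $\theta$ (Theorem 4.1, Example 3).
- For every $\theta$, and every target damping outside a set of dimension zero, the gains have norm $e^{\gamma n+o(n)}$, where
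$$\gamma=\sup_{y\in[0,1]}\int_y^1 2\operatorname{arcosh}\sqrt{\max\{1,\theta(y)/\theta(x)\}}\;dx. \tag{1}$$
We also find a growth law on the scale $\sqrt n$, which applies to the numerical example of [1] (Theorem 4.2, Example 1).
- If $\gamma>0$, then for generic damping and kernel the controller gives the PIDE an eigenvalue with real part at least a constant times $n^2$, for infinitely many $n$ (Theorem 4.3).

Several tools come from elsewhere. Without the integral term, the recursion is the five-point recurrence for connection coefficients of orthogonal polynomials, see [10]. Proposition 3.3 is a discrete, operator-valued form of Sonin's argument [11, §7.31]. Proposition 3.4 is a quantitative form of the root asymptotics in [12]. The divergence is caused by localization of high-frequency eigenvectors, a phenomenon studied for controllability in [13].

Section II introduces the PIDE and its backstepping gain. Section III defines the discrete gains and proves the estimates that we need. The main results are in Section IV, and Section V contains examples.

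**Notations.** A function is in $PC^1[0,1]$ if $[0,1]$ splits into finitely many intervals of positive length, on each of which it agrees with a $C^1[0,1]$ function. The ends of these intervals are its *break points*. We put $h=1/(n+1)$, $\theta_j=\theta(jh)$, and likewise for the other coefficients. The symbol $\|\cdot\|$ denotes the Euclidean norm, the $L^2(0,1)$ norm or an induced norm. Also $\|v\|_1=\sum|v_j|$, and $e_j$ is the $j^{\rm th}$ unit vector. For $v\in\mathbb R^n$ we set $v_{n+1}=0$, and $S_nv$ is the function equal to $v_j$ on $((j-1)h,jh]$ for $1\le j\le n+1$. Throughout, $n$ is large, and $C$ denotes positive constants independent of $n$ and of the grid indices.

## II. The parabolic PIDE and its backstepping gain

The plant is
$$u_t=\mathcal Pu:=\theta(x)u_{xx}+\sigma(x)u_x+\lambda(x)u+\int_0^x\varphi(x,y)u(y,t)\,dy, \tag{2}$$
$$\alpha_0u_x(0,t)+\beta_0u(0,t)=0,\qquad u(1,t)=f(t). \tag{3}$$
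Here $\theta,\sigma,\lambda\in PC^1[0,1]$ and $\varphi\in C^1([0,1]^2)$ are real, and $\theta_*=\inf\theta>0$. We normalize so that either $\alpha_0=1$ or $(\alpha_0,\beta_0)=(0,-1)$.

For $g\in L^2(0,1)$, let $\mathcal P_g$ be $\mathcal P$ acting on the functions in $H^2(0,1)$ that satisfy (3) with the feedback $f=\int_0^1gu$. Let $\mathcal Q=\theta\partial_x^2+\sigma\partial_x$, and let $\mathcal Q_0$ be its restriction to the domain of $\mathcal P_0$. This is a regular Sturm–Liouville operator, self-adjoint for the weight $\theta^{-1}\exp\int_0^x\sigma/\theta$. Denote its largest eigenvalue by $\mu$. The target system is $w_t=\mathcal Q_0w-cw$ with damping $c\in\mathbb R$. It is exponentially stable when $c>\mu$.

Let $U(\cdot,s)$ solve $\mathcal PU=sU$ with $U(0,s)=\alpha_0$ and $U_x(0,s)=-\beta_0$. Define $U^0$ in the same way from $\mathcal Q$. These are Volterra problems, so $U$ is unique, entire in $s$, and continuous in $\varphi$ locally uniformly in $s$. Gronwall's lemma applied to $\sqrt{s/\theta_*}\,|U|+|U_x|$ gives
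$$|U(x,s)|+s^{-1/2}|U_x(x,s)|\le Ce^{x\sqrt{s/\theta_*}}\qquad\forall s\ge1. \tag{4}$$
The eigenvalues of $\mathcal P_g$ are the zeros of
$$\Delta_g(s)=U(1,s)-\int_0^1g(x)U(x,s)\,dx.$$
We call $k\in L^2(0,1)$ the *backstepping gain* if
$$\Delta_k(s)=U^0(1,s+c)\qquad\forall s\in\mathbb C. \tag{5}$$
This agrees with the usual notion, since a Volterra transformation of (2) into the target sends $U(\cdot,s)$ to $U^0(\cdot,s+c)$.

**Lemma 2.1.** *There are constants $C_1>1$ and $C$ such that the following holds for $\rho\ge0$, $\operatorname{Re}s\ge0$ and $|s|\ge C_1(1+\rho^2)$. We have $\|(s-\mathcal P_0)^{-1}\|\le C/|s|$, and $D(\cdot,s)=U(\cdot,s)/U(1,s)$ satisfies*
$$\|e^{\rho(1-x)}D(\cdot,s)\|\le C|s|^{-1/4}.$$

*Proof.* Let $E(x)=e^{\rho(1-x)}$ and $(s-\mathcal P_0)v=F$. Multiply by $E^2\bar v/\theta$ and integrate by parts. The Volterra term is bounded in the weighted norm because $E$ is nonincreasing. The boundary term is at most $C\int|(E^2|v|^2)'|$. Since $\operatorname{Re}s\ge0$, we get
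$$|s|\|Ev\|^2+\|Ev'\|^2\le C\|Ev\|\big((1+\rho)(\|Ev'\|+\|Ev\|)+\|EF\|\big).$$
So $\|Ev\|\le C\|EF\|/|s|$ if $C_1$ is large. As $\mathcal P_0$ has compact resolvent, this proves the first claim and shows that $U(1,s)\ne0$.

Next let $\chi=(1-|s|^{1/2}(1-x))_+^3$ and $F=(\mathcal P-s)\chi$, so that $D=\chi+(s-\mathcal P_0)^{-1}F$. Both $\chi$ and $F$ are supported in $[1-|s|^{-1/2},1]$, where $E\le e$, and $|F|\le C|s|$. The second claim follows. ∎

**Lemma 2.2.** *Each $\mathcal P_g$ generates an analytic semigroup, with growth bound $\omega(g)=\sup\{\operatorname{Re}s:\Delta_g(s)=0\}$. If $g_n\to g$ weakly in $L^2$, then $\omega(g_n)\to\omega(g)$. At most one $k$ satisfies (5), and for it $\omega(k)=\mu-c$.*

*Proof.* With $v=(s-\mathcal P_0)^{-1}F$ we have
$$(s-\mathcal P_g)^{-1}F=v+D\,\frac{\int gv}{1-\int gD}.$$
By Lemma 2.1 this operator is compact and has norm at most $C/|s|$ for $\operatorname{Re}s\ge0$ and $|s|$ large, uniformly for $g$ in bounded sets. This proves the first claim. It also confines the zeros of $\Delta_{g_n}$ in any right half-plane to a fixed bounded set. Since $\Delta_{g_n}\to\Delta_g$ locally uniformly, Hurwitz's theorem gives the second claim.

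The difference of two solutions of (5) annihilates every $\partial_s^lU(\cdot,s)$. By induction on their order, the root vectors of $\mathcal P_0$ are combinations of these functions. Keldysh's theorem [14, Ch. V, §10] states that a bounded perturbation of a self-adjoint operator with resolvent in a Schatten class has a complete set of root vectors. It applies to $\mathcal P_0$, so the difference is zero. Finally, the zeros of $U^0(1,s+c)$ are the eigenvalues of $\mathcal Q_0-c$. ∎

## III. Semi-discrete approximation

For the boundary conditions (3), the scheme of [1] is $\dot v=P_nv+B_nf$, where $P_n=Q_n+V_n$, $B_n=h^{-2}\theta_ne_n$ and
$$[Q_nv]_j=\theta_j\frac{v_{j+1}-2v_j+v_{j-1}}{h^2}+\sigma_j\frac{v_j-v_{j-1}}h\qquad(2\le j\le n),$$
$$[Q_nv]_1=\theta_1\frac{(1-r_0)v_2+(4r_0-2)v_1}{h^2}-\frac{\sigma_1\beta_0v_1}{\alpha_0-h\beta_0},\qquad r_0=\frac{\alpha_0}{3\alpha_0-2h\beta_0},$$
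$$[V_nv]_j=\lambda_jv_j+h\sum_{l\le j}\varphi(jh,lh)v_l.$$
The absolute row and column sums of $V_n$ are bounded. Write $[Q_nv]_j=b_jv_{j+1}+d_jv_j+a_jv_{j-1}$ with $a_1=0$, so that $B_n=b_ne_n$.

Backstepping constructs row vectors $w_i$, supported in $\{j<i\}$, from $w_0=w_1=0$ and
$$b_iw_{i+1}+d_iw_i+a_iw_{i-1}=w_iQ_n+(w_i-e_i^\top)(V_n+c),\qquad1\le i\le n. \tag{6}$$
Let $T_n$ be the unit lower triangular matrix with rows $e_i^\top-w_i$, and let $K_n=w_{n+1}$. Then $T_nB_n=B_n$, and (6) is the identity
$$T_n(P_n+B_nK_n)=(Q_n-c)T_n \tag{7}$$
written row by row. The *discrete gain* is $k_n=h^{-1}S_nK_n^\top$. It satisfies $K_nv=\int k_nS_nv$ and $\|k_n\|=h^{-1/2}\|K_n\|$. The early lumping controller for the PIDE is $f=\int_0^1k_nu$.

Let $p_1=1$. The rows of the equation $(s-P_n)\mathbf p=B_np_{n+1}$, where $\mathbf p=(p_1,\dots,p_n)^\top$, successively determine polynomials $p_2(s),\dots,p_{n+1}(s)$. By Cramer's rule,
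$$p_{m+1}(s)=\det(s-P^{[m]})/(b_1\cdots b_m),$$
where $P^{[m]}$ is the leading $m\times m$ block of $P_n$. Define $q_j$ in the same way from $Q_n$.

**Lemma 3.1.** *(a) We have $e_j^\top=e_1^\top p_j(P_n)$ for $j\le n$, and*
$$K_n\mathbf p(s)=p_{n+1}(s)-q_{n+1}(s+c),\qquad K_n=-e_1^\top q_{n+1}(P_n+c). \tag{8}$$
*(b) There is a $C_2$ such that $|k_n(x)|\le e^{C_2n(1-x)}$.*

*(c) For fixed $s$, we have $h^{1-\alpha_0}p_j(s)=U(jh,s)+O(h)$ and $h^{1-\alpha_0}q_j(s)=U^0(jh,s)+O(h)$ uniformly in $j\le n+1$.*

The second formula in (8) is Ackermann's. So any method that assigns the spectrum of $Q_n-c$ produces the same gain.

*Proof.* (a) The rows $e_j^\top$ and $e_1^\top p_j(P_n)$ obey the same recursion. By (7),
$$(s+c-Q_n)T_n\mathbf p=B_n(p_{n+1}-K_n\mathbf p),$$
and the first entry of $T_n\mathbf p$ is $1$. This gives the first formula. For the second, substitute $P_n$ for $s$, multiply by $e_1^\top$ and use $p_{n+1}(P_n)=0$.

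(b) By (8), $K_n(s-P_n)^{-1}B_n=1-\det\big(I+(s-P_n)^{-1}(V_n+c)\big)$. This is $O(h)$ on the circle $|s|=2\|P_n\|$, whose radius is of order $n^2$. Cauchy's formula gives $|K_n(h^2P_n)^le_n|\le hC^{l+1}$ for $l\ge0$. Now
$$b_{j-1}e_{j-1}=P_ne_j-\sum_{i\ge j}[P_n]_{ij}e_i.$$
By induction, $e_{n-d}$ is a combination of the vectors $(h^2P_n)^le_n$ with $l\le d$, and its coefficients have absolute sum at most $C^d$. Hence $|K_ne_{n-d}|\le hC^{d+1}$, which is (b).

(c) Put $u_j=h^{1-\alpha_0}p_j$ and $\xi_j=(u_{j+1}-u_j)/h$. The first row gives $(u_1,\xi_1)=(\alpha_0,-\beta_0)+O(h)$. The other rows give
$$\xi_j=\xi_{j-1}+h\theta_j^{-1}(su_j-\sigma_j\xi_{j-1}-[V_nu]_j).$$
The samples of $(U,U_x)$ satisfy these recursions with error $O(h^2)$, apart from boundedly many steps near break points, where the error is $O(h)$. The discrete Gronwall lemma gives the claim for $p_j$, and likewise for $q_j$. ∎

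The one-sided difference changes the diffusivity by $-h\sigma/2$. Accordingly we set
$$\tau_j=\theta_j-\frac{h\sigma_j}2,\qquad\bar\tau_j=\max_{l\le j}\tau_l,\qquad\kappa_j=\frac{h\sigma_j}{2\tau_j},\qquad\mathcal T=\operatorname{diag}(\tau_j).$$
Then $h^2Q_n=-\mathcal TG$, where
$$[Gv]_j=2v_j-(1+\kappa_j)v_{j+1}-(1-\kappa_j)v_{j-1}\qquad(j\ge2).$$
Up to $O(h)$, the pair $(G_{11},G_{12})$ equals $(2,-1)$ if $\alpha_0=0$ and $(2/3,-2/3)$ if $\alpha_0=1$.

Define $\Pi=\operatorname{diag}(\pi_j)$ by $\pi_1=1$ and $\pi_{j+1}G_{j+1,j}=\pi_jG_{j,j+1}$. Then $C^{-1}\le\pi_j\le C$ and $\sum_{j<n}|\pi_{j+1}-\pi_j|\le C$. The matrix $G$ is self-adjoint for $\langle u,v\rangle=\sum\pi_ju_jv_j$, and matrix inequalities below refer to this inner product. It follows that $Q_n$ and its principal blocks are self-adjoint for the weights $\pi_j/\tau_j$.

**Lemma 3.2.** *There is a self-adjoint $\tilde G$ with $\|\tilde G-G\|\le Ch^2$ and*
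$$C\langle\tilde Gv,v\rangle\ge\sum_{j=1}^n(v_{j+1}-v_j)^2,\qquad C\langle(4-\tilde G)v,v\rangle\ge\sum_{j=1}^n(v_{j+1}+v_j)^2. \tag{9}$$
*The spectrum of $Q^{[m]}$ lies in $[-4\bar\tau_m/h^2,C]$.*

*Proof.* Let $\nu_j=h^2\pi_jb_j/\tau_j\ge C^{-1}$. Expanding the forms gives
$$\langle Gv,v\rangle=\sum\nu_j(v_{j+1}-v_j)^2+\pi_1(G_{11}+G_{12})v_1^2,$$
$$\langle(4-G)v,v\rangle=\sum\nu_j(v_{j+1}+v_j)^2+\pi_1(4-G_{11}+G_{12})v_1^2.$$
The last coefficient is at least $-Ch$ in the first line and is positive in the second. Also $v_1^2\le2\|v\|\big(\sum(v_{j+1}-v_j)^2\big)^{1/2}$. By Young's inequality, $G+C_0h^2$ satisfies the first bound in (9) for some $C_0$. Take
$$\tilde G=\frac{G+C_0h^2}{1+C_0h^2/4},\qquad\text{so that}\qquad4-\tilde G=\frac{4-G}{1+C_0h^2/4}.$$
This gives (9). The last claim follows from $-C_0h^2\le G\le4$ by Rayleigh quotients. ∎

Let $J_m=[-4\bar\tau_m/h^2,0]$. By Lemma 3.2 we can fix $R$, independent of $m$ and $n$, such that $\operatorname{dist}(s,J_m)\ge R$ implies
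$$\operatorname{dist}(s,\operatorname{spec}Q^{[m]})\ge1,\qquad\|(s-Q^{[m]})^{-1}V^{[m]}\|\le\tfrac12,\qquad\|(s-P^{[m]})^{-1}\|\le1. \tag{10}$$

In the variables $y_i=\Pi^{-1}w_i^\top$, the recursion (6) becomes the leapfrog scheme
$$(1+\kappa_i)y_{i+1}-2y_i+(1-\kappa_i)y_{i-1}+\tau_i^{-1}G\mathcal Ty_i=F_i,\qquad y_0=y_1=0. \tag{11}$$
Here $F_i=h^2\tau_i^{-1}\Pi^{-1}(V_n+c)^\top(\Pi y_i-e_i)$, with an additional bounded factor when $i=1$. So $F_i$ is supported in $\{j\le i\}$ and
$$\|F_i\|_1\le Ch^2(1+\sqrt n\|y_i\|). \tag{12}$$
We prove that (11) is stable under either of the following hypotheses.

- **(H1)** Both $\theta$ and $M\theta-\sigma$ are nondecreasing, for some $M\ge0$.
- **(H2)** The function $\theta(x)-\delta x$ is nondecreasing, for some $\delta>0$.

Each of them implies
$$\sum_i(\bar\tau_i-\tau_i)\le Ch. \tag{13}$$
Indeed, under (H1) the sequence $\tau_j$ is nondecreasing. Under (H2) we have $\tau_l-\tau_i\le-\delta(i-l)h+h|\sigma_i-\sigma_l|/2$ for $l<i$. The right side is at most $Ch$, and it can be positive only if $ih$ is within $Ch$ of a break point.

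Let $E_i=\operatorname{diag}(\min\{1,\tau_j/\bar\tau_i\})_{j=1}^n$ and
$$|F|_i^2=\langle\tilde G^{-1}F,F\rangle+\langle(4E_i^{-1}-\tilde G)^{-1}F,F\rangle.$$
For a positive definite $A$ we have $\langle A^{-1}F,F\rangle=\sup_v\langle F,v\rangle^2/\langle Av,v\rangle$. Since $\max|v_j|\le\sum|v_{j+1}\pm v_j|$ and $E_i\le1$, the bounds (9) give
$$|F|_i\le C\sqrt n\|F\|_1\le Cn\|F\|. \tag{14}$$

**Proposition 3.3.** *Assume (H1) or (H2). Let $F_i$ be arbitrary vectors supported in $\{j\le i\}$. Then the solution of (11) satisfies*
$$\|y_{m+1}\|\le C\sum_{i\le m}|F_i|_i\qquad\forall m\le n.$$

*Proof.* By induction $y_i$ is supported in $\{j<i\}$, so $\mathcal Ty_i=\bar\tau_iE_iy_i$. Put $X=\tilde G^{1/2}$, $z_i=X^{-1}y_i$ and $H_i=XE_iX$. Then $0<H_i<4$ and
$$z_{i+1}=(2-H_i)z_i-z_{i-1}+X^{-1}F_i'-\kappa_i(z_{i+1}-z_{i-1}), \tag{15}$$
where $F_i'=F_i+(\tilde G-\bar\tau_iG/\tau_i)E_iy_i$. By (14),
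$$|F_i'|_i\le|F_i|_i+Cn(h^2+\bar\tau_i-\tau_i)\|y_i\|.$$
Define
$$M_i=H_i(4-H_i)^{-1}=X(4E_i^{-1}-\tilde G)^{-1}X,$$
$$[a,b]_i^2=\langle a-b,a-b\rangle+\langle M_i(a+b),a+b\rangle.$$
Then $[\cdot,\cdot]_i$ is a norm on pairs, is symmetric in its arguments, and satisfies $[X^{-1}F,0]_i=|F|_i$. It is nonincreasing in $i$, because $E_i$ is nonincreasing and hence so is $M_i$.

Along an eigenvector of $H_i$ with eigenvalue $t$, the square of this norm equals $4(a^2+b^2-(2-t)ab)/(4-t)$. It is therefore unchanged when $a$ is replaced by $(2-H_i)b-a$.

Let $\mathcal E_i=[z_{i+1},z_i]_i$ and $\mathcal E_0=0$. The triangle inequality gives $[z_{i+1}-z_{i-1},0]_i\le\mathcal E_i+\mathcal E_{i-1}$. So (15) yields
$$\mathcal E_i\le\mathcal E_{i-1}+|F_i'|_i+|\kappa_i|(\mathcal E_i+\mathcal E_{i-1}).$$
From $M_i\ge H_i/4\ge X^2/C$ and $X\le2$ we get $\|y_{i+1}\|\le C\mathcal E_i$. By (13), the sum $\sum_i\big(|\kappa_i|+n(h^2+\bar\tau_i-\tau_i)\big)$ is bounded. The discrete Gronwall lemma completes the proof. ∎

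The last estimate of this section describes the size of $p_j$ and $q_j$. Let $\mathcal G(z)=\log|\zeta(z)|$, where $\zeta+\zeta^{-1}=2+z$ and $|\zeta|\ge1$. This is the Green function of the complement of $[-4,0]$. It is Hölder continuous with exponent $1/2$, and
$$\mathcal G(-4r)=2\operatorname{arcosh}\sqrt{\max\{1,r\}}\qquad\forall r\ge0.$$
Put $\Psi_m(s)=\sum_{j\le m}\mathcal G(h^2s/\tau_j)$. Hölder continuity gives
$$\sum_{j=1}^n|\mathcal G(h^2s/\tau_j)-\mathcal G(h^2s'/\tau_j)|\le C|s-s'|^{1/2}. \tag{16}$$
In what follows $N=n$. If $\theta$ is nondecreasing, we also allow $N=\sqrt n$. In both cases
$$\sum_{j<n}(\tau_j-\tau_{j+1})_+\le CN^2h^2. \tag{17}$$

**Proposition 3.4.** *Fix $L>0$, and let $m\le n$, $|\operatorname{Re}s|\le Ln^2$ and $|\operatorname{Im}s|\le L$. Then*
$$\log|q_{m+1}(s)|\le\Psi_m(s)+CN^{3/4}.$$
*If also $\operatorname{dist}(s,J_m)\ge R$, then both $\log|q_{m+1}(s)|$ and $\log|p_{m+1}(s)|$ equal $\Psi_m(s)+O(N^{3/4})$.*

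*Proof.* Let $x=\operatorname{Re}s$ and $\eta=N^{4/3}$. We first show that, for $s'\in\{x+i\eta,x+2i\eta\}$,
$$\log|q_{m+1}(s')|=\Psi_m(s')+O(N^{2/3}\log n). \tag{18}$$
For an interval $I$ of indices, let $Q_I$ be the corresponding principal block and put $\mathcal D_I=\det(s'-Q_I)/\prod_{j\in I}b_j$. Self-adjointness gives $\|(s'-Q_I)^{-1}\|\le C$. Cutting $I$ into intervals $I'$ and $I''$ changes $Q_I$ by a matrix of rank two and norm $O(n^2)$. Hence
$$\log|\mathcal D_I|=\log|\mathcal D_{I'}|+\log|\mathcal D_{I''}|+O(\log n),\qquad\log|\mathcal D_{\{j\}}|=O(\log n). \tag{19}$$

Let $z=h^2s'$. For $j\ge2$, let $A_j$ be the matrix sending $(v_j,v_{j-1})$ to $(v_{j+1},v_j)$, where
$$v_{j+1}=v^0-\frac{\kappa_j}{1+\kappa_j}(v^0-v_{j-1}),\qquad v^0=(2+z/\tau_j)v_j-v_{j-1}.$$
This is the recursion satisfied by $q_j(s')$. For $I=[l,r]$ with $l\ge2$, the upper left entry of $A_I=A_r\cdots A_l$ is $\mathcal D_I$. The other entries are bounded multiples of determinants $\mathcal D_{I'}$, where $I'$ is $I$ without one or both of its ends. So (19) gives $\log\|A_I\|=\log|\mathcal D_I|+O(\log n)$.

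With $\zeta=\zeta(z/\tau)$, put
$$Z(\tau)=\begin{bmatrix}1&1\\ \zeta^{-1}&\zeta\end{bmatrix},\qquad(\det Z)^2=(\zeta-\zeta^{-1})^2=\frac{z(z+4\tau)}{\tau^2}.$$
Then $\|Z^{\pm1}\|\le Cn^2$ and $\|Z^{-1}\partial_\tau Z\|\le C/|z+4\tau|$. Write $Z_j$ and $\zeta_j$ for the values at $\tau_j$. On the columns of $Z_j$ we have $v^0-v_{j-1}=\pm\det Z_j$. Therefore
$$Z_j^{-1}A_jZ_j=\operatorname{diag}(\zeta_j,\zeta_j^{-1})+O(h),$$
$$\|Z_{j+1}^{-1}Z_j-I\|\le e^{C\epsilon_j}-1,\qquad\epsilon_j=\Big|\int_{\tau_j}^{\tau_{j+1}}\frac{d\tau}{|z+4\tau|}\Big|.$$
The signed integrals telescope to $O(\log n)$. By (17), the negative ones total $O(N^2/\eta)$. Thus $\sum\epsilon_j\le CN^{2/3}$.

Split $\{2,\dots,m\}$ into $O(N^{2/3})$ intervals $I$ on which $h|I|+\sum_{j,j+1\in I}\epsilon_j$ is below a small fixed constant. On each of them, $Z_r^{-1}A_IZ_l$ differs from $\operatorname{diag}(\prod\zeta_j,\prod\zeta_j^{-1})$ by at most $\frac12\prod|\zeta_j|$ in norm. So $\log\|A_I\|=\sum_{j\in I}\log|\zeta_j|+O(\log n)$. Summing over the intervals and using (19) proves (18).

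Let $\mu_l$ be the zeros of $q_{m+1}$, which are real, and put $t_l=\eta^2/((x-\mu_l)^2+\eta^2)$. Subtracting the two cases of (18) and using (16), we get
$$\sum t_l\le\sum\log(1+3t_l)\le CN^{2/3}\log n.$$
The first claim follows from $|q_{m+1}(s)|\le|q_{m+1}(x+i\eta)|$, together with (16) and (18).

Now let $\operatorname{dist}(s,J_m)\ge R$, so that $|s-\mu_l|\ge1$. Treating $|x-\mu_l|\le\eta$ and $|x-\mu_l|>\eta$ separately gives
$$0\le\log\frac{|x+i\eta-\mu_l|}{|s-\mu_l|}\le Ct_l\log n,\qquad\frac1{|s-\mu_l|}\le2t_l+\frac1\eta.$$
The first bound proves the claim for $q_{m+1}$. We have $p_{m+1}/q_{m+1}=\det(I-A)$ with $A=(s-Q^{[m]})^{-1}V^{[m]}$, and $\|A\|\le1/2$ by (10). So $\big|\log|p_{m+1}/q_{m+1}|\big|$ is at most twice the trace norm of $A$. By the second bound and $n\le N^2$, this norm is $O(N^{2/3}\log n)$. ∎

## IV. Convergence and divergence results

We begin with the case in which the design succeeds.

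**Theorem 4.1.** *Assume (H1) or (H2), and let $c\in\mathbb R$. Then the backstepping gain $k$ exists, $k_n\to k$ weakly in $L^2(0,1)$, and $\omega(k_n)\to\mu-c$. If in addition $\theta$ is strictly increasing, then $\|k_n-k\|\to0$.*

*Proof.* Proposition 3.3, (12) and (14) give
$$\sqrt n\|y_{m+1}\|\le Ch\sum_{i\le m}(1+\sqrt n\|y_i\|).$$
So $\sqrt n\|y_i\|\le C$ for all $i$, and hence $\|k_n\|\le C$ and $\|F_i\|_1\le Ch^2$. Multiply the first formula in (8) by $h^{1-\alpha_0}$ and apply Lemma 3.1(c). This shows that every weak limit point of $k_n$ satisfies (5). Lemma 2.2 now gives all the claims except the last.

Let $\theta$ be strictly increasing. It suffices to show that $\{k_n\}$ is totally bounded in $L^2$. For $F$ supported in $\{j\le i\}$, let $\mathcal R_iF$ be the value of $y_{n+1}$ in (11) when $F_i=F$ and all other sources vanish. Then
$$k_n=\sum_i\sum_{l\le i}t_{il}\,S_n\Pi\mathcal R_ie_l,\qquad\sum_l|t_{il}|\le Ch,\qquad\|S_n\Pi\mathcal R_iF\|\le C\sqrt h\,|F|_i. \tag{20}$$
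Fix $\epsilon\in(0,1/3)$. Constants that depend on it are written $C_\epsilon$. The terms with $ih\le3\epsilon$ contribute at most $C\epsilon$ to (20).

In each remaining term we replace $e_l$ by a smooth source. Choose an interval of length $\epsilon$ in $[\epsilon,ih-\epsilon]$ whose points are all within $2\epsilon$ of $lh$. Let $\psi\ge0$ be supported there, a translate of one smooth bump depending only on $\epsilon$. Put $\beta_j=th\psi(jh)/\tau_j$, with $t$ chosen so that $\sum\pi_j\beta_j=\pi_l$. Then $\|\beta\|_1\le C$.

Since $\langle e_l-\beta,v\rangle=\sum\pi_j\beta_j(v_l-v_j)$, the first bound in (9) gives
$$\langle e_l-\beta,v\rangle^2\le C\epsilon n\langle\tilde Gv,v\rangle.$$
For $j\le i$, let $j'=\min\{j,i-\lceil\epsilon/h\rceil\}$. By strict monotonicity, the $j'$-th entry of $E_i^{-1}-I$ is at least $1/C_\epsilon$ for large $n$. Using $|v_j|\le|v_{j'}|+\sum_{j'\le r<j}|v_{r+1}+v_r|$ and the second bound in (9), we get
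$$v_j^2\le(C_\epsilon+C\epsilon n)\langle(4E_i^{-1}-\tilde G)v,v\rangle\qquad\forall j\le i.$$
These two estimates give $|e_l-\beta|_i^2\le C\epsilon n$ for large $n$. So the replacements change (20) by at most $C\sqrt\epsilon$.

The vector $G\mathcal T\beta$ is supported in $\{j\le i\}$, and $\|G\mathcal T\beta\|_1\le C_\epsilon h^2$. Applying $G\mathcal T$ to (11) shows that $G\mathcal T\mathcal R_i\beta=\mathcal R_iG\mathcal T\beta$. Hence $\xi=\mathcal T\mathcal R_i\beta$ satisfies $\|\xi\|\le C\sqrt n$ and $\|\tilde G\xi\|\le C_\epsilon h^2\sqrt n$. By (9), $\sum(\xi_{j+1}-\xi_j)^2\le C_\epsilon h$, and so $\sum|\xi_{j+1}-\xi_j|\le C_\epsilon$.

The sequence $\pi_j/\tau_j$ also has bounded variation. Thus, for large $n$, the gain $k_n$ is within $C\sqrt\epsilon$ of a function whose supremum and total variation are at most $C_\epsilon$. By Helly's theorem such functions form a relatively compact subset of $L^2$. As $\epsilon$ is arbitrary, $\{k_n\}$ is totally bounded. ∎

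We turn to divergence. The number $\gamma$ in (1) vanishes exactly when $\theta$ is nondecreasing. Call a maximal open interval on which $\theta$ is constant a *plateau*, and let
$$\gamma_1=\sup\int_y^b\sqrt{2(\sigma(x)-\sigma(y))_+/\theta(y)}\;dx. \tag{21}$$
The supremum is over all plateaus $(a,b)$ and all $y\in(a,b)$, and $\gamma_1=0$ if there is no plateau.

**Theorem 4.2.** *For given coefficients and kernel, there is a set $\mathcal N\subset\mathbb R$ of Hausdorff dimension zero such that the following hold for $c\notin\mathcal N$.*

*(i) We have $\lim_{n\to\infty}n^{-1}\log\|k_n\|=\gamma$.*

*(ii) If $\theta$ is nondecreasing and $\gamma_1>0$, then $\liminf_{n\to\infty}n^{-1/2}\log\|k_n\|\ge\gamma_1$. If also $\sigma$ is continuous at the left end of every plateau, the limit exists and equals $\gamma_1$.*

An exceptional set is needed, since $k_n=0$ when $\lambda=-c$ and $\varphi=0$.

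*Proof.* Let $\Gamma_{n,m}=\sum_{j=m}^n\mathcal G(-4\tau_m/\tau_j)$. We bound $\log\|K_n\|$ from above and below by these sums, and then evaluate them.

*Upper bound.* Let $\mathcal C_m$ be the boundary of the rectangle $\{\operatorname{dist}(\operatorname{Re}s,J_m)\le R,\ |\operatorname{Im}s|\le R\}$. Let $W_m(s)$ be $(s-P^{[m]})^{-1}$ padded with zeros to size $n\times n$, and let $W_0=0$. Every column $v$ of $W_m-W_{m-1}$ satisfies the first $m-1$ rows of $(s-P_n)v=0$, so $v_m=p_m(s)v_1$. Thus
$$e_1^\top(W_m-W_{m-1})=e_m^\top W_m/p_m,$$
and this function is holomorphic on and outside $\mathcal C_m$. From (8) and Cauchy's formula,
$$K_n=-\frac1{2\pi i}\sum_{m=1}^n\oint_{\mathcal C_m}\frac{q_{n+1}(s+c)}{p_m(s)}\,e_m^\top W_m(s)\,ds.$$
On $\mathcal C_m$ we have $\|W_m\|\le1$. Since $\mathcal G(-4r)$ is nondecreasing in $r\ge0$, Proposition 3.4 and (16) give
$$\log\Big|\frac{q_{n+1}(s+c)}{p_m(s)}\Big|\le\sum_{j\ge m}\mathcal G(-4\bar\tau_m/\tau_j)+CN^{3/4}\qquad\forall s\in\mathcal C_m.$$
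As $\bar\tau_m=\tau_{m'}$ for some $m'\le m$, we conclude that, for every $c$,
$$\log\|K_n\|\le\max_m\Gamma_{n,m}+CN^{3/4}. \tag{22}$$

*Lower bound.* Fix $y\in(0,1)$ that is not a break point. If $N=\sqrt n$, take $y$ in a plateau. Put $m=\lfloor y/h\rfloor$, $s_0=-4\tau_m/h^2$ and $\ell=N^{-2/3}$. Fix a nonzero real $\psi\in C_c^\infty(0,1)$ and let $\xi_j=(-1)^j\psi((y-jh)/\ell)$.

We have $[G\xi]_j=4\xi_j+O(h^2/\ell^2)$, and $|\tau_j-\tau_m|\le CN^2h^2\ell$ on the support of $\xi$. Therefore $\|(Q_n-s_0)\xi\|\le CN^{4/3}\|\xi\|$. Let $v$ be the unit row vector proportional to $\xi^\top\Pi\mathcal T^{-1}$. Since $\Pi\mathcal T^{-1}Q_n$ is symmetric and $V_n$ is bounded,
$$\|v(P_n-s_0)\|\le CN^{4/3}. \tag{23}$$

Let $\rho=N^{7/5}$ and $\chi(s)=e^{-(s-s_0)^2/\rho^2}$. Then
$$\chi(P_n)=\frac1{\sqrt{4\pi}}\int_{\mathbb R}e^{-t^2/4}e^{it(P_n-s_0)/\rho}\,dt.$$
The self-adjointness of $Q_n$ and the boundedness of $V_n$ give $\|e^{itP_n}\|\le Ce^{C|t|}$. So (23) implies $\|v\chi(P_n)-v\|\le CN^{4/3}/\rho\to0$.

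By Lemma 3.1(a), $v=e_1^\top r(P_n)$ with $r=\sum_{j\le m}v_jp_j$. Put $c_0=2iR$ and
$$F(s)=\frac{r(s)\chi(s)}{q_{n+1}(s+c_0)},$$
which is holomorphic on and inside $\mathcal C_n$. On $\mathcal C_n$, Proposition 3.4 and (16) give
$$\log|F(s)|\le-\Gamma_{n,m}+C|s-s_0|^{1/2}-|s-s_0|^2/\rho^2+CN^{3/4}\le-\Gamma_{n,m}+C\rho^{2/3}.$$
By Cauchy's formula and (10),
$$\log\|F(P_n)\|\le-\Gamma_{n,m}+CN^{14/15}. \tag{24}$$

Now use (8) to regard $K_n$ as a polynomial in $c\in\mathbb C$, and consider the scalar polynomial
$$Y_n(c)=-K_n(c)F(P_n)v^\top=\frac1{2\pi i}\oint_{\mathcal C_n}\frac{q_{n+1}(s+c)}{q_{n+1}(s+c_0)}\,\chi(s)\,v(s-P_n)^{-1}v^\top ds.$$
Its degree is at most $n$, and $Y_n(c_0)=v\chi(P_n)v^\top\to1$. For fixed $L$, Proposition 3.4 and (16) give $\log|Y_n(c)|\le CN^{3/4}$ on $|c-c_0|\le4L$.

We apply the classical minimum modulus argument [15, Ch. I]. By Jensen's formula, $Y_n$ has $O(N^{3/4})$ zeros in $|c-c_0|<2L$. Divide by their Blaschke product for this disc. By Harnack's inequality, the quotient has modulus at least $\exp(-CN^{3/4})$ on $|c-c_0|\le L$. Hence $\log|Y_n(c)|\ge-CN^{7/8}$ on the smaller disc, unless $c$ is within $\exp(-N^{1/8})$ of a zero of $Y_n$.

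Since $\sum_nn\exp(-dN^{1/8})<\infty$ for every $d>0$, the values of $c$ that are this close to a zero for infinitely many $n$ form a set of Hausdorff dimension zero. For all other $c$, the bound (24) gives
$$\log\|K_n\|\ge\Gamma_{n,m}-o(N). \tag{25}$$
Let $\mathcal N$ be the union of these exceptional sets, intersected with $\mathbb R$, over the admissible choices of $N$ and of rational $y$.

*Evaluation.* Take $N=n$. Uniformly in $m$, the number $\Gamma_{n,m}/n$ differs by $o(1)$ from the integral in (1) at $y=mh$. The supremum in (1) is unchanged if $y$ runs only over rationals that are not break points. So (22) and (25) prove (i).

For (ii), take $N=\sqrt n$. We have $\mathcal G(-4(1+t))=2\operatorname{arsinh}\sqrt{t_+}$, and $\tau_m-\tau_j=h(\sigma_j-\sigma_m)/2$ on a plateau. So, for $m=\lfloor y/h\rfloor$ as above, $\liminf\Gamma_{n,m}/\sqrt n$ is at least the integral in (21). With (25), this proves the lower bound.

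For arbitrary $m$, the monotonicity of $\theta$ gives
$$\frac{\Gamma_{n,m}}{\sqrt n}\le\frac1n\sum_{j\ge m,\ \theta_j\le\theta_m+Ch}\sqrt{2(\sigma_j-\sigma_m)_+/\tau_j}.$$
Let $m$ maximize $\Gamma_{n,m}$. From any subsequence extract one along which $mh\to y$ and $\sigma_m$ tends to a one-sided limit of $\sigma$ at $y$. In the limit, only points $x>y$ with $\theta(x)=\theta(y+)$ contribute. If there are any, then $y\in[a,b)$ for a plateau $(a,b)$. When $y=a$, the continuity assumption gives $\sigma_m\to\sigma(a+)$. In every case the upper limit is at most $\gamma_1$, and (22) completes the proof. ∎

Large gains need not by themselves cause instability. The next result shows that generically they do, even though the gain is computed from the exact coefficients of the plant to which it is applied.

**Theorem 4.3.** *Suppose that $\theta$ is not nondecreasing. Fix $\sigma,\lambda,\alpha_0,\beta_0$ and $0<\eta<\theta_*\gamma^2$. For every $c$ outside a set of Hausdorff dimension zero, the kernels $\varphi$ for which*
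$$\omega(k_n)>\eta n^2\quad\text{for infinitely many }n$$
*form a dense $G_\delta$ subset of $C^1([0,1]^2)$.*

*Proof.* Fix a countable dense set of kernels, and take $c$ outside the union of their sets $\mathcal N$. Let $\mathcal O_n$ be the set of kernels for which $\omega(k_n)>\eta n^2$. It is open by Hurwitz's theorem. By Baire's theorem, it suffices to show that for each $n_0$, every $\varphi$ in the countable set lies in the closure of $\bigcup_{n\ge n_0}\mathcal O_n$. We may assume that $\varphi\notin\mathcal O_n$ for all $n\ge n_0$.

We first bound $\Delta_{k_n}$. For large $n$, the function
$$F_n(z)=\frac{\Delta_{k_n}(n^2z)}{U(1,n^2z)}=1-\int_0^1k_n(x)D(x,n^2z)\,dx$$
is holomorphic and has no zeros in $\operatorname{Re}z>\eta$. Lemma 3.1(b) and Lemma 2.1 with $\rho=0$ give $|F_n|\le e^{Cn}$ there. With $\rho=C_2n$ they give $|F_n-1|\le Cn^{-1/2}$ for $\operatorname{Re}z\ge C$.

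So the harmonic functions $n^{-1}\log|F_n|$ are uniformly bounded above and tend to zero on an open set. By Harnack's theorem and unique continuation, they tend to zero throughout $\operatorname{Re}z>\eta$. Fix $\eta'\in(\eta,\theta_*\gamma^2)$ and put $s_n=\eta'n^2$. Then (4) gives
$$|\Delta_{k_n}(s_n)|\le\exp\big(n\sqrt{\eta'/\theta_*}+o(n)\big).$$
By Theorem 4.2 there is an index $j=j(n)$ with $|K_ne_j|=e^{\gamma n+o(n)}$. Therefore $t_n=\Delta_{k_n}(s_n)/(K_ne_j)$ tends to zero exponentially fast.

We now perturb the kernel off the grid. Choose a smooth $\beta$ with $\int\beta=h$, supported in $((j-\frac12)h,jh)$ and away from the break points. Choose a smooth $\psi$, supported in $(h^3,2h^3)$, with $\int\psi\,U(\cdot,s_n)=1$. By (4) and the equation for $U$, we have $U(x,s_n)=\alpha_0-\beta_0x+O(h^4)\ge h^3/2$ on that interval. So both functions can be chosen with $C^3$ norms bounded by a power of $n$.

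The function $a=(s_n-\mathcal P)\beta$ vanishes on $[0,h/2]$, and its $C^1$ norm is also bounded by a power of $n$. Hence
$$\varphi_n(x,y)=\varphi(x,y)+t_na(x)\psi(y)$$
converges to $\varphi$ in $C^1$. Since $\psi$ vanishes at all grid points, $\varphi_n$ and $\varphi$ have the same discrete gain $k_n$.

Let $u=U(\cdot,s_n)+t_n\beta$. The integro-differential operator with kernel $\varphi_n$ maps $u$ to $\mathcal Pu+t_na=s_nu$. Moreover $u$ satisfies the boundary condition at $0$, and
$$u(1)-\int_0^1k_nu=\Delta_{k_n}(s_n)-t_nK_ne_j=0.$$
So $s_n$ is a closed-loop eigenvalue for the kernel $\varphi_n$, and $\varphi_n\in\mathcal O_n$. ∎

**Corollary 4.4.** *Let $\sigma$ be constant, and fix $\lambda,\alpha_0,\beta_0$. The following are equivalent.*

*(a) The diffusivity $\theta$ is nondecreasing.*

*(b) For every $\varphi$ and $c$, the gains $k_n$ are bounded in $L^2(0,1)$.*

*(c) For every $\varphi$ and every $c>\mu$, the feedback $f=\int_0^1k_nu$ exponentially stabilizes (2)–(3) for all large $n$.*

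*Proof.* Condition (a) implies (H1), so Theorem 4.1 gives (b) and (c). If (a) fails, then (b) fails by Theorem 4.2 and (c) fails by Theorem 4.3. ∎

Similarly, for constant $\theta$ the gains are bounded for every $c$ if and only if $\sigma$ is nonincreasing. We have not treated Neumann or Robin inputs. Boundedness also remains open when $\theta$ is nondecreasing, $\gamma_1=0$, and both (H1) and (H2) fail.

## V. Examples

**Example 1.** In the numerical examples of [1], $\theta(x)=1+x$ on $[0,0.5)$, $\theta(x)=2$ on $[0.5,1]$, and $\sigma(x)=\sin(5\pi x)$ on $[0.3,1]$. The only plateau is $(0.5,1)$, and the supremum in (21) is attained at $y=0.7$. So
$$\gamma_1=\int_{0.7}^1\sqrt{1+\sin(5\pi x)}\,dx=\frac{2+2\sqrt2}{5\pi}\approx0.307.$$
Although the scheme converges, Theorem 4.2 gives $\|k_n\|=e^{(\gamma_1+o(1))\sqrt n}$ for $c\notin\mathcal N$.

**Example 2.** Consider a rod made of two materials, with $\sigma=0$. If $\theta=1$ on $[0,0.5)$ and $\theta=2$ on $[0.5,1]$, then Theorem 4.1 applies. If the materials are exchanged, then $\gamma=\operatorname{arcosh}\sqrt2$, and $\|k_n\|=(1+\sqrt2)^{n+o(n)}$ for $c\notin\mathcal N$.

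**Example 3.** Let $\theta=1$, $\sigma=\lambda=\varphi=0$, $\alpha_0=0$ and $c\ne0$. Then $p_j=q_j$ and $q_j(-4h^{-2}-s)=(-1)^{j-1}q_j(s)$. So (8) gives
$$(-1)^{n+1-j}K_n(c)e_j=K_n(-c)e_j.$$
Multiplying $k_n$ by an alternating sign therefore produces the discrete gain for $-c$, whose weak limit is nonzero by (5). If $k_n$ converged in norm, this product would converge weakly to zero. So norm convergence fails, in line with the oscillations seen in [2].

**Example 4.** Suppose that $\theta$ has no downward jumps. In the coordinate $\xi=(e^{ax}-1)/(e^a-1)$, the PIDE again has the form (2)–(3), with diffusivity $\theta\xi_x^2$. For large $a$ this satisfies (H2). By Theorem 4.1, the scheme applied in the new coordinate yields gains that converge in norm, and they stabilize the PIDE for $c>\mu$ and large $n$. The new grid is refined towards the actuator. Graded grids were used in [16] to restore uniform observability of discretized waves.
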